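# Hardness of binary sparse signal recovery far below the spark threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A k-sparse binary signal of length n is determined by its exclusive-or observations whenever the spark of the measurement matrix exceeds 2k. This paper asks whether a much larger spark makes recovery efficient. Fix 0 < ε < 1/2. We prove that, unless NP = RP, no polynomial-time algorithm given the matrix and the observation recovers all n^ε-sparse signals, even if the spark is promised to be linear in n. The same holds for matrices with at most three ones per row and column and spark above n^{1−ε}. We also prove, by a deterministic reduction, that it is NP-hard to distinguish spark at most n^ε from spark above n^{1−ε}. This gives the optimal exponent of inapproximability for the minimum distance of a binary linear code. The proofs rest on a recursive construction of measurement matrices from linear lossless expanders. The construction also works over the integers, where it makes the Euclidean shortest vector problem in rank d NP-hard to approximate within d^{1/2−ε}.

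*Keywords:* Binary sparse signal recovery; Logic observation; Spark; LDPC matrix; Bounded-distance decoding

## 1. Introduction

A binary sensor reports one bit about the targets in its field of view. Locating a few targets with such sensors is a sparse recovery problem in which the signal, the matrix and the observation are all binary. Hu, Wen, Lai, Wong and Shen [1] studied this problem for the 'exclusive or' (XOR) and 'or' (OR) operators. For XOR they showed, following the real-valued theory [2], that k-sparse solutions are unique exactly when the spark exceeds 2k. Their recovery guarantees need more, namely a low-density parity-check (LDPC) matrix whose column weight is large compared with k times the column overlap. They closed by asking for more efficient algorithms. This raises a basic question: how far above 2k must the spark be before efficient recovery is always possible?

In coding language, the spark is the minimum distance and recovery is syndrome decoding. Decoding is NP-hard when nothing is promised about the distance [3]. Vardy [4] proved that computing the distance is NP-hard, and conjectured that decoding stays hard below half the distance. Dumer, Micciancio and Sudan [5] proved hardness of decoding just above half the distance. They also showed that the distance is hard to approximate within any constant, and within $2^{\log^{1-\varepsilon}n}$ under quasi-polynomial reductions. Deterministic reductions for the distance followed [6,7].

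Recently, Kudria and Luo [8] confirmed Vardy's conjecture under randomized reductions and proved constant-factor hardness for the corresponding lattice problems. For the nearest codeword problem, which has no distance promise, polynomial-factor hardness was obtained in 2026 in an OpenAI report and in work of Song; see Gao's account [9]. To our knowledge, no polynomial factor was known for the minimum distance or for unique decoding.

We obtain the factor $n^{1-\varepsilon}$ for both. As in the work of Dinur, Kindler, Raz and Safra [10], a sparse solution of our linear system is decoded, through about $\log\log n$ levels of recursion, into a short linear combination of assignments. In their recursion each level costs a factor polynomial in the hardness gap, which limits the gap to $n^{c/\log\log n}$. We use the lossless expanders of Guruswami, Umans and Vadhan [11], in the linear form observed by Cheraghchi [12]. The cost of a level then depends on the gap only through its logarithm. The number of tables in the system becomes much smaller than the gap, so even dependencies confined to a single table can be excluded. Our consistency argument borrows from plane-versus-plane and product-code testing [13,14].

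The main results are the following, for any fixed $0<\varepsilon<1/2$.

- It is NP-hard to distinguish spark at most $n^\varepsilon$ from spark above $n^{1-\varepsilon}$, even with at most three ones per row and column (Theorem 5.1).
- Unless NP = RP, no polynomial-time algorithm recovers $n^\varepsilon$-sparse signals from XOR observations for all such matrices of spark above $n^{1-\varepsilon}$. The same holds for general matrices whose spark is linear and arbitrarily close to the Gilbert–Varshamov bound (Theorem 5.2).
- For OR observations, recovery is hard unless NP = RP when only uniqueness at sparsity $k$ is promised. Uniqueness at sparsity $k+1$ already makes it easy, by a classical argument (Theorem 5.3).

Section 2 introduces the models and tools. Section 3 constructs the measurement matrix, and Section 4 analyzes it. Section 5 derives the hardness results, and Section 6 concludes.

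## 2. Framework and basic notations

Let $A$ be a binary $m\times n$ matrix and $x\in\{0,1\}^n$. Write $\|x\|_0$ for the number of nonzero entries, and call $x$ *$k$-sparse* if $\|x\|_0\le k$. The two observation models are

$$y=A\otimes x=Ax \pmod 2, \tag{1}$$

$$y=A\odot x,\qquad y_i=\max_j A_{ij}x_j. \tag{2}$$

Logarithms are to base 2. Let $R$ be a commutative ring with $1\ne0$. Model (1) needs only $R=F_2$, but the general case takes no extra work.

A *weighting* of a finite set $V$ is a function $f:V\to R$. We write $[v]$ for the weighting equal to 1 at $v$ and 0 elsewhere. The *marginal* of $f$ under a map $\varphi$ is

$$\varphi_*f(w)=\sum_{v:\,\varphi(v)=w}f(v).$$

The spaces and linear maps below are over $F_2$, whatever $R$ is.

**Example 2.1.** If $a\neq a'$ and $c\neq c'$, the weighting $[(a,c)]-[(a,c')]-[(a',c)]+[(a',c')]$ is nonzero, but both coordinate marginals vanish. A table of unknowns checked only through these two marginals therefore produces four dependent columns. Our construction must exclude every short dependency of this kind.

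### 2.1. Spark

**Definition 2.1.** The *spark* of $A$ is the least $\|z\|_0$ over nonzero $z$ with $A\otimes z=0$. It is $\infty$ if there is no such $z$.

Model (1) is injective on $k$-sparse signals exactly when $\operatorname{spark}(A)>2k$ [1, Theorem 2.1]. To prove hardness under such a promise, we use the following standard result.

**Fact 2.1** ([15,16]). *If a bounded-error randomized polynomial-time algorithm distinguishes unsatisfiable 3-CNF formulas from those with exactly one satisfying assignment, then NP = RP.*

### 2.2. Lossless lists

**Definition 2.2.** A list of linear maps on $V$ is *$(S,\eta)$-lossless* if a uniformly random member $\varphi$ satisfies

$$\mathbb E\,|\varphi(X)|\ge(1-\eta)|X|\qquad\text{for all }X\subseteq V\text{ with }|X|\le S.$$

We say that $\varphi$ *isolates* $v\in X$ if no other element of $X$ has the same image.

**Lemma 2.1.** *An $(S,\eta)$-lossless list has the following properties.*

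(i) *If $0<|X|\le S$, the expected number of non-isolated elements is at most $2\eta|X|$. Hence some element is isolated with probability at least $1-2\eta$. In particular, if $\eta<1/2$, $\|f\|_0\le S$ and every $\varphi_*f$ vanishes, then $f=0$.*

(ii) *If $W$ is a subspace with $|W|\le S$, then $\Pr[W\cap\ker\varphi\ne0]\le2\eta$.*

(iii) *Follow each $\varphi$ by the members of an $(S,\eta')$-lossless list. These lists may depend on $\varphi$ but have equal lengths. The composites form an $(S,\eta+\eta')$-lossless list.*

(iv) *For a subspace $W$, the maps $V/W\to V/(W+\ker\varphi)$ form an $(S/|W|,\eta)$-lossless list.*

(v) *Applying $\varphi$ to every component of $V^r$ gives an $(S,2r\eta)$-lossless list.*

**Proof.** (i) At most $2(|X|-|\varphi(X)|)$ elements are non-isolated. An isolated element of $\operatorname{supp}f$ gives a nonzero value of $\varphi_*f$.

(ii) If $W\cap\ker\varphi\ne0$, no element of $W$ is isolated. Apply (i).

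(iii) The expected size of the final image is at least $(1-\eta)(1-\eta')|X|$.

(iv) For $X\subseteq V/W$, let $\tilde X\subseteq V$ be the union of its cosets. Then $|\tilde X|=|W||X|$, and the image of $X$ has at least $|\varphi(\tilde X)|/|W|$ elements.

(v) Let $X\subseteq V^r$ with $0<|X|\le S$. Having chosen $v_1,\dots,v_{i-1}$, let $Z_i$ be the set of $i$th components of the members of $X$ that begin with them. By (i), choose $v_i\in Z_i$ that is isolated in $Z_i$ with probability at least $1-2\eta$. This gives $v=(v_1,\dots,v_r)\in X$. If another member of $X$ collides with $v$ and first differs from it in component $i$, then $v_i$ is not isolated in $Z_i$. So $v$ is isolated with probability at least $1-2r\eta$. Remove $v$ and use induction on $|X|$. □

We use [11, Theorem 3.3] in the following form. Let $Q$ be irreducible of degree $M$ over $F_q$, and let $h,r$ be positive integers. For $a\in F_q$ and a polynomial $g$ of degree below $M$, put

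$$\Gamma_a(g)=\big((g^{h^i}\bmod Q)(a)\big)_{0\le i<r}\in F_q^r.$$

Then every set $X$ of at most $h^r$ such polynomials satisfies

$$\sum_{a\in F_q}|\Gamma_a(X)|\ge\big(q-(M-1)(h-1)r\big)|X|. \tag{3}$$

When $q$ and $h$ are powers of 2, each $\Gamma_a$ is $F_2$-linear [12].

**Lemma 2.2.** *Let $M\ge2$, $J\ge1$, $\mu\ge1$ and $s$ be integers with*

$$(1+1/J)\mu+7(J+1)\log M+1\le s\le M. \tag{4}$$

*In time $M^{O(J)}$ one can construct $q\le M^{7(J+1)}$ and surjective linear maps $\varphi_{a,j}:F_2^M\to F_2^s$, for $a\in F_q$ and $1\le j\le M$, with two properties. The first bit of $\varphi_{a,j}(v)$ is $v_j$. For each $j$, the list $(\varphi_{a,j})_a$ is $(2^\mu,M^{-4})$-lossless.*

**Proof.** Put $u=\lceil6\log M\rceil$, $h=2^{Ju}$, $q=2^{(J+1)u}$ and $r=\lceil\mu/(Ju)\rceil$. The field and $Q$ can be found deterministically [17]. View $v\in F_2^M$ as a polynomial with binary coefficients. Since $h^r\ge2^\mu$ and $Mhr/q\le M^22^{-u}\le M^{-4}$, inequality (3) shows that $(\Gamma_a)_a$ is $(2^\mu,M^{-4})$-lossless.

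Each $\Gamma_a$ consists of $r(J+1)u\le s-1$ binary linear forms. Extend the span of these forms and $v_j$ to dimension $s$. Let $\varphi_{a,j}$ be a basis of this space that starts with $v_j$. Its kernel lies in that of $\Gamma_a$, so the list stays lossless. □

## 3. The proposed algorithms

We now turn a 3-CNF formula $\Psi$ with $N$ variables into a measurement matrix. Fix an integer $J\ge\max\{3,4/\varepsilon\}$ and put

$$\lambda=180J\lceil\log N\rceil,\qquad S=2^\lambda,\qquad b=\lceil(1+3/J)\lambda\rceil. \tag{5}$$

We assume that $N$ is large in terms of $J$. Adding variables fixed by unit clauses achieves this without changing the number of satisfying assignments.

### 3.1. Registers

A *table* is a vector of $2^b$ unknowns indexed by $F_2^b$. A *rule* is a family of equations of one of three forms, where $z,z',z''$ are distinct tables and $u\in F_2^b$:

- $z[w]=0$ for all $w$ in a given set;
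- $z[w]=z'[w]$ for all $w$;
- $z[w]=z'[w]+z''[w+u]$ for all $w$.

A *system* is a collection of tables and rules. Its *size* is the number of tables plus the number of rules.

**Definition 3.1.** A *register* of dimension $M$ and error $\eta<1/2$ is a system with three properties.

(a) *Encoding.* Each $v\in F_2^M$ is assigned a 0/1 vector $E(v)$ that satisfies the rules over $\mathbb Z$ and has at most one 1 in each table. We write $E(f)=\sum_vf(v)E(v)$.

(b) *Exactness.* Over every $R$, each solution $z$ with $\|z\|_0\le S$ equals $E(f)$ for some weighting $f$ with $\|f\|_0\le\|z\|_0$.

(c) *Outputs.* Some tables are called outputs. Each has a linear map $\pi:F_2^M\to F_2^b$, and $E(v)$ equals $[\pi(v)]$ on that table. There are lists of outputs $\Pi_1,\dots,\Pi_M$ of equal length. Each $\Pi_j$ is $(S,\eta)$-lossless, and its maps satisfy $\ker\pi\subseteq\{v:v_j=0\}$.

A copy of a register *holds* $f$ if its content is $E(f)$. Its output $z_\pi$ then equals $\pi_*f$.

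For $M\le b$, a single table is a register of error 0. Its map $\pi$ is the inclusion of $F_2^M$ in $F_2^b$, and one rule sets the entries outside the image to zero.

### 3.2. Operations on registers

Each operation below is applied to a copy $z$ of a register.

**Fix$(j,c)$.** For every $\pi\in\Pi_j$, require $z_\pi[w]=0$ whenever $w\notin\pi(\{v:v_j=c\})$.

**Move$(j,u)$**, where $u\in F_2^M$. Add three new copies $z^0,z^1,z'$. Apply Fix$(j,0)$ to $z^0$ and Fix$(j,1)$ to $z^1$. For every output $\pi$, require

$$z_\pi[w]=z^0_\pi[w]+z^1_\pi[w],\qquad z'_\pi[w]=z^0_\pi[w]+z^1_\pi[w+\pi(u)]. \tag{6}$$

If $z$ holds $[v]$, the *intended* contents are $[v]$ in $z^{v_j}$, zero in $z^{1-v_j}$, and $[v+v_ju]$ in $z'$. They satisfy all the new rules over $\mathbb Z$.

**Map$(T)$**, where $T$ is a linear map from $F_2^M$ to itself. The maps $v\mapsto v+v_ju$ include adding one coordinate to another and setting a coordinate to zero. By Gaussian elimination, $T$ is a product of at most $3M^2$ of them. Apply the corresponding moves in order, each to the copy $z'$ produced by the previous one. The last copy is the *result*.

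### 3.3. Raising the dimension

We build a register for a space $V$ from a register of smaller dimension $M'$. The step uses three lists, each of $t$ surjective linear maps $V\to F_2^{M'}$. Their choice depends on the target dimension $M\le N$.

**Short step** ($b<M\le\lambda^8$). Put $V=F_2^M$, $\kappa=\lfloor M/(5J)\rfloor$ and $M'=M-\kappa$. Apply Lemma 2.2 with $\mu=\lambda+2\kappa$ and $s=M'$. Condition (4) holds because

$$(1+1/J)\lambda\le M-\frac MJ,\qquad(3+2/J)\kappa\le\frac{4M}{5J},\qquad7(J+1)\log M+1\le\frac M{5J}.$$

Each of the three lists is a copy of $(\varphi_{a,j})_{a,j}$. Thus $t\le M^{7J+8}$.

**Long step** ($M>\lambda^8$). Put $D=\lceil M^{1/3}\rceil$, and let $V$ be the space of binary $D\times D\times D$ arrays. Apply Lemma 2.2 in dimension $D$, with 1 in place of $J$, $\mu=\lambda$ and $s=16\lambda$. Condition (4) holds since $\log D\le\lambda-1$ and $D\ge\lambda^{8/3}$. The $i$th list consists of all the maps $\varphi_{a,j}$ applied along the $i$th index. Thus

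$$t\le D^{15},\qquad M'=16\lambda D^2\le64M^{19/24}\le M^{5/6}. \tag{7}$$

In both cases, write $\varphi_\alpha$ for the $3t$ maps on $V$, and put $U_\alpha=\ker\varphi_\alpha$.

> **Algorithm L**
>
> Task: build a register of dimension $M$ from one of dimension $M'$.
>
> 1. *Initialization.* Take one copy $z^\alpha$ of the smaller register for each $\alpha$.
> 2. *Main iteration.* For each pair $\alpha,\beta$ from different lists:
>    - choose a linear map $\psi:V\to F_2^{M'}$ with kernel $U_\alpha+U_\beta$;
>    - write $\psi=T\varphi_\alpha=T'\varphi_\beta$;
>    - apply Map$(T)$ to $z^\alpha$ and Map$(T')$ to $z^\beta$;
>    - equate the corresponding outputs of the two results.
> 3. *Output.* To encode $v$, let $z^\alpha$ hold $[\varphi_\alpha(v)]$ and give the other copies their intended contents. The new outputs are those of the $z^\alpha$, with maps $\pi\varphi_\alpha$. In a long step, also apply Fix$(j,0)$ to the $D^3-M$ surplus coordinates of the new register.

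### 3.4. Construction of the LDPC matrix

> **Algorithm C**
>
> Task: turn $\Psi$ into a matrix $H$ with a marked column $i_0$.
>
> 1. *Initialization.* Starting from $M=N$, pass from $M$ to $M'$ until the dimension is at most $b$. Take the one-table register there, and apply Algorithm L in the reverse order. Let $z$ be a copy of the resulting register of dimension $N$.
> 2. *Clauses.* For each clause, start from $z$ and treat its literals in turn. For a literal on variable $j$ that is false when $v_j=c$, apply Move$(j,0)$ and continue with $z^c$. Require all outputs of the last copy to vanish.
> 3. *Counter.* Apply Map$(0)$ to $z$. Mark the entry $w=0$ in one output of the result.
> 4. *Output.* Let $P$ be the size of the system. Replace each unknown by $P+1$ duplicates, joined in a path by equalities. Let the $i$th rule use the $i$th duplicates. Return the coefficient matrix $H$, with $i_0$ the last duplicate of the marked entry.

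## 4. Analysis and discussions of algorithms

### 4.1. Analysis of the operations

Consider a system containing disjoint copies of a register, and a solution with at most $S$ nonzero entries. By exactness each copy holds a weighting, and we may choose these so that their support sizes add up to at most $S$.

**Lemma 4.1.** *In this situation, suppose that the copy $z$ holds $f$.*

(i) *After Fix$(j,c)$, the support of $f$ lies in $\{v:v_j=c\}$.*

(ii) *After Move$(j,u)$, the copy $z^c$ holds the restriction of $f$ to $\{v:v_j=c\}$, and $z'$ holds the marginal of $f$ under $v\mapsto v+v_ju$. Hence the result of Map$(T)$ holds $T_*f$.*

(iii) *Two copies with equal outputs hold the same weighting. A copy with zero outputs holds 0.*

**Proof.** (i) Let $g$ be the restriction of $f$ to $\{v:v_j\ne c\}$. Each $\pi\in\Pi_j$ sends the two halves of the space to disjoint sets, so the rule gives $\pi_*g=0$. By Lemma 2.1(i), $g=0$.

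(ii) Let the new copies hold $f^0,f^1,f'$. By (6), the weightings $f-f^0-f^1$ and $v\mapsto f'(v)-f^0(v)-f^1(v+u)$ have zero marginals at every output. Their supports have size at most $S$, so both vanish. Together with (i), this proves the claim.

(iii) Apply Lemma 2.1(i) to the difference, or to the weighting itself. □

### 4.2. Gluing sparse marginals

Identify the range of $\varphi_\alpha$ with the set of cosets $V/U_\alpha$. Call a family of weightings $f_\alpha$ of these spaces *consistent* if $f_\alpha$ and $f_\beta$ have the same marginal on $V/(U_\alpha+U_\beta)$ whenever $\alpha,\beta$ lie in different lists. We show that a sparse consistent family comes from one sparse weighting of $V$.

**Lemma 4.2.** *Suppose that for each $\alpha$ the maps*

$$V/U_\alpha\to V/(U_\alpha+U_\beta+U_\gamma) \tag{8}$$

*form an $(S,\rho)$-lossless list, where $\beta$ and $\gamma$ range over the other two lists. Consider a nonzero consistent family in which every support has size at most $S$.*

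*Then there are an index $\alpha$, a coset $w_\alpha$, cosets $w_\beta,w_\gamma$ for the indices of the other two lists, and $c\ne0$ with the following property. For at least a $1-8\rho$ fraction of the pairs $(\beta,\gamma)$, the cosets $w_\alpha,w_\beta,w_\gamma$ intersect pairwise and*

$$f_\alpha(w_\alpha)=f_\beta(w_\beta)=f_\gamma(w_\gamma)=c.$$

**Proof.** Choose $\alpha$ so that $\sigma=\|f_\alpha\|_0$ is as large as possible. Fix $(\beta,\gamma)$. By consistency, $f_\alpha,f_\beta,f_\gamma$ have a common marginal $g$ on $V/(U_\alpha+U_\beta+U_\gamma)$. Write $\|g\|_0=\sigma-d$. Every element of $\operatorname{supp}f_\alpha$ isolated by (8) contributes a point to $\operatorname{supp}g$. So the average of $d$ over the pairs is at most $2\rho\sigma$.

Each of the three supports has at most $\sigma$ elements, and its image contains $\operatorname{supp}g$. Hence at most $d$ points of $\operatorname{supp}g$ have several preimages in it. It follows that at least $\sigma-4d$ points $p\in\operatorname{supp}g$ have exactly one preimage in each of the three supports. These preimages all carry the value $g(p)$.

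The three preimages of such a point intersect pairwise. For example, let $w$ be the one in $\operatorname{supp}f_\beta$. Its image in $V/(U_\beta+U_\gamma)$ has no other preimage in that support, so the marginal of $f_\beta$ is nonzero there. By consistency, some $w'\in\operatorname{supp}f_\gamma$ has the same image. Then $w'$ meets $w$ and lies over $p$, so it is the preimage of $p$. The other two pairs are handled in the same way.

Moreover, every coset meeting the $\alpha$-preimage lies over $p$. So the other two preimages are the only members of their supports that meet it.

By averaging, some $w_\alpha\in\operatorname{supp}f_\alpha$ is such a preimage for at least a $1-8\rho$ fraction of the pairs. Put $c=f_\alpha(w_\alpha)$. Let $w_\beta$ be the member of $\operatorname{supp}f_\beta$ meeting $w_\alpha$ if there is exactly one, and any coset otherwise. Define $w_\gamma$ likewise. □

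**Lemma 4.3.** *In either step of Section 3.3, let $(f_\alpha)$ be a consistent family with $\sum_\alpha\|f_\alpha\|_0\le S$. Then some weighting $f$ of $V$ satisfies $(\varphi_\alpha)_*f=f_\alpha$ for all $\alpha$, and $\|f\|_0\le\sum_\alpha\|f_\alpha\|_0$.*

**Proof.** For the zero family take $f=0$. Otherwise it suffices to find $v\in V$ and $c\ne0$ such that

$$f_\iota(v+U_\iota)=c\quad\text{for more than }3t/2\text{ of the }3t\text{ indices }\iota. \tag{9}$$

Indeed, subtracting $c[v+U_\iota]$ from every $f_\iota$ preserves consistency and strictly reduces the total support size. Induction then proves the lemma.

We obtain (9) from Lemma 4.2. Call $\beta$ and $\gamma$ *partners* if they satisfy its conclusion.

*Short step.* Put $\theta=M^{-4}$. Each list is $(4^\kappa S,\theta)$-lossless, and each $U_\alpha$ has $2^\kappa$ elements. By Lemma 2.1(iv) and (iii), Lemma 4.2 applies with $\rho=2\theta$. By two uses of Lemma 2.1(ii), the sum $U_\alpha+U_\beta+U_\gamma$ is direct for all but a $4\theta$ fraction of the pairs. Keep only the partners for which it is direct. At least a $1-20\theta$ fraction of all pairs remains.

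For such a pair, take points $p\in w_\alpha\cap w_\beta$, $p'\in w_\beta\cap w_\gamma$ and $p''\in w_\gamma\cap w_\alpha$. The vectors $p+p'$, $p'+p''$ and $p''+p$ lie in $U_\beta$, $U_\gamma$ and $U_\alpha$, and their sum is zero. So all three vanish. Thus $w_\alpha\cap w_\beta$ and $w_\alpha\cap w_\gamma$ are the same single point.

Choose $\beta_0$ with at least $(1-20\theta)t$ partners, and let $v$ be the point of $w_\alpha\cap w_{\beta_0}$. Then $v\in w_\gamma$ for every partner $\gamma$ of $\beta_0$. Also $v\in w_\beta$ for every $\beta$ sharing a partner with $\beta_0$, and at most $20\theta t/(1-20\theta)$ indices $\beta$ share none. Each of the two lists therefore contributes more than $3t/4$ indices to (9).

*Long step.* By Lemma 2.1(v) with $r\le D^2$, applying the maps along one index is $(S,2D^{-2})$-lossless. This remains true after other indices have been shortened. The kernel of the product of the maps along all three indices is $U_\alpha+U_\beta+U_\gamma$. So Lemma 4.2 applies with $\rho=4D^{-2}$, and the fraction of non-partner pairs is at most $\xi=32D^{-2}$.

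By symmetry, assume that $\alpha$ is in the first list. Write $A_\beta$ and $B_\gamma$ for the maps $F_2^D\to F_2^s$ acting along the second and third index. Maps along different indices commute. Identify $w_\beta$ and $w_\gamma$ with their image arrays. Since the cosets of partners intersect,

$$B_\gamma w_\beta=A_\beta w_\gamma\qquad\text{for all partners }\beta,\gamma. \tag{10}$$

By Lemma 2.1(ii) for one-dimensional subspaces, any set of more than $2D^{-4}t$ maps from one list has trivial common kernel.

At least half of the indices $\gamma$ have at most $2\xi t$ non-partners. Among them choose a set $I$ of at most $D$ indices whose maps have trivial common kernel on $F_2^D$. Then there are linear maps $C_\gamma$ with $\sum_{\gamma\in I}C_\gamma B_\gamma=\mathrm{id}$. Let them act along the third index, and put

$$v=\sum_{\gamma\in I}C_\gamma w_\gamma.$$

Let $I'$ be the set of $\beta$ that are partners of every $\gamma\in I$. Then $|I'|\ge(1-2\xi D)t>3t/4$. For $\beta\in I'$, equation (10) gives

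$$A_\beta v=\sum_{\gamma\in I}C_\gamma A_\beta w_\gamma=\sum_{\gamma\in I}C_\gamma B_\gamma w_\beta=w_\beta.$$

Finally, all but $2\xi t<t/4$ of the indices $\gamma$ have at most $t/2$ non-partners. Such a $\gamma$ has more than $t/4$ partners $\beta\in I'$. For each of them,

$$A_\beta(w_\gamma+B_\gamma v)=B_\gamma w_\beta+B_\gamma w_\beta=0.$$

These maps $A_\beta$ have trivial common kernel, so $w_\gamma=B_\gamma v$. Again both lists contribute more than $3t/4$ indices to (9). □

### 4.3. Analysis of Algorithms L and C

**Lemma 4.4.** *Step 1 of Algorithm C produces a register of dimension $N$ and size at most $N^{85}$.*

**Proof.** By (7) there are $O(\log\lambda)$ long steps. A short step reduces the dimension by a factor of at most $1-1/(10J)$, so there are $O(J\log\lambda)$ short steps. We check Definition 3.1 after each use of Algorithm L.

*Encoding.* The intended contents satisfy the rules of every move. The two results compared in Algorithm L both hold $[\psi(v)]$.

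*Outputs.* Fix a coordinate of $V$. In the first list, take the maps $\varphi_{a,j}$ for which $j$ is this coordinate in a short step, or its first index in a long step. Each of them keeps the coordinate as one of its output bits. Follow it by the old list of outputs for that bit. The composites have the required kernel property. By Lemma 2.1(iii), the error grows by at most $M^{-4}$ or $2D^{-2}$, and both are at most $2/\lambda$. The total error is thus $O(J\log\lambda/\lambda)<1/2$.

*Exactness.* Let $z$ be a solution with $\|z\|_0\le S$. The copies $z^\alpha$ hold weightings $f_\alpha$ with $\sum_\alpha\|f_\alpha\|_0\le\|z\|_0$. By Lemma 4.1 they are consistent. Lemma 4.3 gives a weighting $f$ with these marginals and $\|f\|_0\le\|z\|_0$. By Lemma 4.1(ii), every other copy holds the linear extension of its intended content, evaluated at the relevant $f_\alpha$. Hence $z=E(f)$ on every table. In a long step, Lemma 4.1(i) then restricts $f$ to $F_2^M$.

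*Size.* Before the surplus coordinates are fixed, Algorithm L multiplies the size by $O(t^2M'^2)$. A short step thus costs a factor $\lambda^{O(J)}$, and all short steps together cost $2^{O(J^2\log^2\lambda)}\le N/2$. A long step, including the surplus coordinates, costs $O(D^{39})\le M^{14}$. By (7), all long steps together cost at most $N^{14(1+5/6+\cdots)}=N^{84}$. The starting size is at most 2. □

**Theorem 4.1.** *Fix $0<\varepsilon<1/2$. Algorithm C runs in deterministic polynomial time. It returns a matrix $H$ with $n$ columns and entries in $\{0,\pm1\}$, and a column index $i_0$, with the following properties.*

(i) *Each row and each column has at most three nonzero entries, and column $i_0$ has one. The supports of two columns share at most one row.*

(ii) *Each satisfying assignment $v$ of $\Psi$ has a vector $x(v)\in\{0,1\}^n$ with $Hx(v)=0$ over $\mathbb Z$, $x(v)_{i_0}=1$ and $\|x(v)\|_0\le n^\varepsilon$.*

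(iii) *Over every $R$, each $z$ with $Hz=0$ and $\|z\|_0\le n^{1-\varepsilon}$ is a linear combination of the vectors $x(v)$.*

**Proof.** There are $O(N^3)$ distinct clauses, each using $O(1)$ copies of the register. The counter uses $O(N^2)$ copies. By Lemma 4.4, $P\le N^{89}$. Hence $2P(P+1)\le N^{180}\le S^{1/J}$, and (5) gives

$$S\le n\le P(P+1)2^b\le S^{1+4/J}. \tag{11}$$

In particular, $n$ and the running time are polynomial in $N$.

(i) An unknown occurs in at most one equation of each rule. So a duplicate occurs in at most one equation from the rules and at most two path equalities. The last duplicate occurs in a single path equality. Two duplicates of the same unknown can share only one path equality. Duplicates of different unknowns can share only one equation from the rules.

(ii) Let the main copy hold $[v]$, give all other copies their intended contents, and duplicate the entries. Since $v$ satisfies $\Psi$, the last copy for each clause holds 0. The result of the counter holds $[0]$, so the marked entry is 1. The number of ones is at most $P(P+1)\le S^{1/J}\le n^\varepsilon$.

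(iii) By (11), $n^{1-\varepsilon}\le n^{1-4/J}\le S$. All duplicates of an unknown are equal, so $z$ gives a solution of the system with at most $S$ nonzero entries. Let the main copy hold $f$. By Lemma 4.1(ii), the last copy for a clause holds the restriction of $f$ to the assignments that falsify it. By Lemma 4.1(iii), this restriction is zero. So $f$ is supported on satisfying assignments. Lemma 4.1(ii) determines every other copy from $f$, and therefore $z=\sum_vf(v)x(v)$. □

**Remark 4.1.** The bound $N^{85}$ does not depend on the exponent of $N$ in $S$. We can therefore make $S$ an arbitrarily large power of $N$ while the intended solutions keep at most $N^{180}$ ones. The short steps bring the length of each table down to at most $2S^{1+3/J}$. These two facts together give the exponent $1-\varepsilon$.

## 5. Consequences for the observation models

### 5.1. Model (1)

**Theorem 5.1.** *For every fixed $0<\varepsilon<1/2$, it is NP-hard under deterministic reductions to distinguish binary matrices with $n$ columns and spark at most $n^\varepsilon$ from those with spark above $n^{1-\varepsilon}$. This holds even with at most three ones in each row and column.*

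**Proof.** Reduce $H$ modulo 2. If $\Psi$ is satisfiable, Theorem 4.1(ii) gives a nonzero kernel vector with at most $n^\varepsilon$ ones. Otherwise Theorem 4.1(iii) excludes every nonzero kernel vector with at most $n^{1-\varepsilon}$ ones. □

Let $h_2$ denote the binary entropy function.

**Theorem 5.2.** *Fix $0<\varepsilon<1/2$ and one of the following classes of binary $m\times n$ matrices $A$.*

(i) *There are at most three ones in each row and column, and $\operatorname{spark}(A)>n^{1-\varepsilon}$.*

(ii) *$m\le\tau n$ and $\operatorname{spark}(A)>\delta n$, for fixed $0<\delta<1/2$ and $h_2(\delta)<\tau<1$.*

*Suppose that a randomized polynomial-time algorithm, given any $A$ in the class and $y=A\otimes x$ with $\|x\|_0\le n^\varepsilon$, returns $x$ with probability at least $2/3$ whenever $n$ is large. Then NP = RP.*

**Proof.** Let $\Psi$ have at most one satisfying assignment. By Fact 2.1 it suffices to decide whether it has one. We always stop the assumed algorithm at its time bound and check its answer.

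(i) Append to $H$ modulo 2 the row that selects coordinate $i_0$. Call the result $A$, and put $y=(0,\dots,0,1)^T$. By Theorem 4.1(iii), a kernel vector of $A$ with at most $n^{1-\varepsilon}$ ones is either 0 or the only vector $x(v)$. The new row excludes $x(v)$, so $A$ is in class (i).

If $\Psi$ is satisfiable, then $y=A\otimes x(v)$ and the algorithm finds $x(v)$ with probability at least $2/3$. Otherwise every solution of $A\otimes z=y$ has more than $n^{1-\varepsilon}$ ones.

(ii) Take $(A,y)$ from part (i) with $\varepsilon_0=\varepsilon/5$, and let $n_0$ be its number of columns. All arithmetic is now over $F_2$. Find $z_0$ with $Az_0=y$, and reject if there is none. Put

$$n=\lceil n_0^{1+\varepsilon_0}\rceil,\qquad r=\lceil(1-\tau)n\rceil,\qquad p=n_0^{-1+2\varepsilon_0}.$$

Let $G$ be an $n\times n_0$ matrix with independent entries, each equal to 1 with probability $p$. Let $B$ be an independent uniformly random $n\times r$ matrix.

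Suppose that $u\ne0$ or $\|z\|_0>n_0^{1-\varepsilon_0}$. The entries of $Gz+Bu$ are then independent. Each equals 1 with probability within $\exp(-2n_0^{\varepsilon_0})$ of $1/2$. Therefore

$$\Pr\big[\|Gz+Bu\|_0\le\delta n\big]\le2^{(h_2(\delta)-1+o(1))n}.$$

There are at most $2^{n_0+r}=2^{(1-\tau+o(1))n}$ such pairs $(z,u)$. With probability $1-o(1)$, all these vectors have more than $\delta n$ ones. By Chernoff's bound, with probability $1-o(1)$ every column of $G$ also has at most $2pn\le4n_0^{3\varepsilon_0}$ ones. Assume both events.

The code $\{Gz+Bu:Az=0\}$ has dimension at least $r$ and distance above $\delta n$. So a full-rank parity-check matrix $A'$ for it is in class (ii). Put $y'=A'Gz_0$. The solutions of $A'x=y'$ are the vectors $Gz+Bu$ with $Az=y$. If $\Psi$ is satisfiable, they include $Gx(v)$, which has at most $4n_0^{4\varepsilon_0}\le n^\varepsilon$ ones. Otherwise they all have more than $\delta n$ ones. The assumed algorithm distinguishes the two cases with bounded error. □

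**Remark 5.1.** The matching pursuit guarantee of [1, Theorem 4.1] assumes $n_c>(2k-1)n_s$ for the column weight $n_c$ and overlap $n_s$. Unless NP = RP, no efficient algorithm can replace such a structural assumption by the spark condition alone, even with $\operatorname{spark}(A)\ge n^{1-\varepsilon}k$.

### 5.2. Model (2)

Call $A$ *$k$-separable* if model (2) is injective on $k$-sparse signals. Part (i) below is the classical observation of Kautz and Singleton [18], included for comparison.

**Theorem 5.3.** (i) *If $A$ is $(k+1)$-separable, every $k$-sparse $x$ can be recovered from $A\odot x$ in time $O(mn)$.*

(ii) *Unless NP = RP, no randomized polynomial-time algorithm recovers every $k$-sparse $x$ from $(A,k,A\odot x)$ for all $k$-separable $A$.*

**Proof.** (i) Return the columns whose supports lie in that of $A\odot x$. If such a column were outside $\operatorname{supp}x$, adding it would give a different $(k+1)$-sparse signal with the same observation.

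(ii) Let $\Psi$ have at most one satisfying assignment, and add the clauses $v_j\vee\neg v_j$. Index the columns by the $2N$ literals and put $k=N$. Take one row for each clause $C$, viewed as a set of literals, and one row for each set $C\cup\{\ell\}$ with $\ell$ a literal.

Let $X$ be a set of at most $N$ literals. If $X$ misses a clause $C$, then row $C$ reads 0, and row $C\cup\{\ell\}$ reads 1 exactly when $\ell\in X$. So the observation determines $X$. Otherwise $X$ is the unique satisfying assignment and every row reads 1. Hence $A$ is $k$-separable, and recovery from the all-ones observation decides $\Psi$. Apply Fact 2.1. □

### 5.3. Other coefficient rings

**Corollary 5.1.** *Theorem 5.1 holds over every fixed field for matrices with entries in $\{0,\pm1\}$. For fixed $1\le p<\infty$ and $0<\varepsilon<1/p$, approximating the $\ell_p$-length of a shortest nonzero vector in a lattice of rank $d$ within $d^{1/p-\varepsilon}$ is NP-hard under deterministic reductions.*

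**Proof.** For the first claim, take $R$ to be the field in Theorem 4.1. For the second, apply the theorem with $\varepsilon/2$ and compute a basis of the integer kernel of $H$ [19]. If this lattice is zero, then $\Psi$ is unsatisfiable. Otherwise its rank satisfies $1\le d\le n$.

A satisfiable formula gives a nonzero vector of norm at most $n^{\varepsilon/(2p)}$. For an unsatisfiable formula, every nonzero vector has more than $n^{1-\varepsilon/2}$ nonzero integer entries, so its norm exceeds $n^{(1-\varepsilon/2)/p}$. The ratio is $n^{(1-\varepsilon)/p}\ge d^{1/p-\varepsilon}$. □

For $p=2$ the exponent $1/2$ cannot be increased unless NP = coNP, by the theorem of Aharonov and Regev [20].

## 6. Conclusion

The two logic models respond very differently to a margin of uniqueness. For OR observations, uniqueness at one more target gives linear-time recovery. For XOR observations, unless NP = RP, uniqueness at a constant fraction of all positions does not give polynomial-time recovery of $n^\varepsilon$ targets. The spark itself is NP-hard to approximate within $n^{1-\varepsilon}$.

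These are worst-case asymptotic results in which the matrix is part of the input. They do not show hardness for random matrices or for any particular sensor design. The recovery results use randomized reductions, and the matrices of linear spark in Theorem 5.2(ii) are not claimed to be sparse. Removing these last two restrictions is a natural next problem.

## References

[1] X.-L. Hu, J. Wen, Z. Lai, W.K. Wong, L. Shen, Binary sparse signal recovery algorithms based on logic observation, Pattern Recognit. 90 (2019) 147–160.

[2] D.L. Donoho, M. Elad, Optimally sparse representation in general (nonorthogonal) dictionaries via ℓ₁ minimization, Proc. Natl. Acad. Sci. USA 100 (2003) 2197–2202.

[3] E.R. Berlekamp, R.J. McEliece, H.C.A. van Tilborg, On the inherent intractability of certain coding problems, IEEE Trans. Inf. Theory 24 (1978) 384–386.

[4] A. Vardy, Algorithmic complexity in coding theory and the minimum distance problem, in: Proc. STOC, 1997, pp. 92–109.

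[5] I. Dumer, D. Micciancio, M. Sudan, Hardness of approximating the minimum distance of a linear code, IEEE Trans. Inf. Theory 49 (2003) 22–37.

[6] Q. Cheng, D. Wan, A deterministic reduction for the gap minimum distance problem, IEEE Trans. Inf. Theory 58 (2012) 6935–6941.

[7] P. Austrin, S. Khot, A simple deterministic reduction for the gap minimum distance of code problem, IEEE Trans. Inf. Theory 60 (2014) 6636–6645.

[8] S. Kudria, J. Luo, Hardness of unique shortest vectors and bounded distance decoding, arXiv:2611.09497, 2026.

[9] S. Gao, Mathematics and efficiency of Song's CVP hardness reduction, arXiv:2610.39211, 2026.

[10] I. Dinur, G. Kindler, R. Raz, S. Safra, Approximating CVP to within almost-polynomial factors is NP-hard, Combinatorica 23 (2003) 205–243.

[11] V. Guruswami, C. Umans, S. Vadhan, Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes, J. ACM 56 (4) (2009) Article 20.

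[12] M. Cheraghchi, Applications of Derandomization Theory in Coding, Ph.D. thesis, EPFL, 2010.

[13] R. Raz, S. Safra, A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP, in: Proc. STOC, 1997, pp. 475–484.

[14] E. Ben-Sasson, M. Sudan, Robust locally testable codes and products of codes, Random Struct. Algorithms 28 (2006) 387–402.

[15] L.G. Valiant, V.V. Vazirani, NP is as easy as detecting unique solutions, Theor. Comput. Sci. 47 (1986) 85–93.

[16] K.-I. Ko, Some observations on the probabilistic algorithms and NP-hard problems, Inf. Process. Lett. 14 (1982) 39–43.

[17] V. Shoup, New algorithms for finding irreducible polynomials over finite fields, Math. Comp. 54 (1990) 435–447.

[18] W.H. Kautz, R.C. Singleton, Nonrandom binary superimposed codes, IEEE Trans. Inf. Theory 10 (1964) 363–377.

[19] R. Kannan, A. Bachem, Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix, SIAM J. Comput. 8 (1979) 499–507.

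[20] D. Aharonov, O. Regev, Lattice problems in NP ∩ coNP, J. ACM 52 (2005) 749–765.
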